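# Almost Sure Learning in Feedforward Networks with Broadcast Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes decide one after another between two hypotheses. Node $k$ sees a private signal and corrupted versions of the last $m_k$ decisions. The signals are conditionally i.i.d. with distinct, equivalent laws. We ask when some decision strategy, Bayesian or not, almost surely makes only finitely many mistakes. We answer this for every such signal law and every memory sequence, under two kinds of failures:

1. If decisions are erased with a fixed probability $\epsilon\in(0,1)$, such a strategy exists if and only if the likelihood ratio is unbounded in both directions and $\sum_k\epsilon^{m_k}<\infty$.
2. If decisions are flipped with a fixed probability $q\in(0,1/2)$, it exists if and only if neither the likelihood ratio (under $H_0$) nor its reciprocal (under $H_1$) lies in weak $L^2$, and $\sum_k(4q(1-q))^{m_k/2}/\sqrt{m_k+1}<\infty$.

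Both results hold whether a failure affects all receivers or links fail independently. Thus, with Gaussian signals, an arbitrarily small flipping probability forces infinitely many mistakes on every strategy that learns, in every feedforward network.

For full memory and failures common to all receivers, we prove two further results. The first is a necessary and sufficient condition for arbitrary time-varying channels. The second gives, for fixed $q$, the least expected number of mistakes among the first $n$ nodes, up to a factor $1+o(1)$ and an additive constant. For Gaussian signals this number is asymptotic to an explicit multiple of $\log n$.

## I. Introduction

An infinite sequence of nodes must choose between hypotheses $H_0$ and $H_1$. Node $k$ observes a private signal $X_k$ and the decisions of the $m_k$ nodes just before it, and announces its own decision $d_k$. Zhang, Chong, Pezeshki, and Moran [1] studied this model when announcements are randomly erased or flipped. We take up two questions that their work leaves open. Can the nodes eventually stop making mistakes? If they cannot, how few mistakes can they make?

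In a sensor network, the rules are chosen by a designer, and the questions concern the limits of what can be designed. In social learning, an eventual end to mistakes is called a correct *herd*. A limit on all strategies then applies to rational agents, to biased agents, and to a planner who can dictate behavior.

The difficulty is that a wrong consensus can be corrected only through dissent, while dissent from a right consensus is a mistake. Suppose a node dissents with probability $u_0$ when the consensus is right, and with a small but much larger probability $u_1$ when it is wrong. Through an erasure channel, this supplies information of order $u_1$. Through a flipping channel, dissent is hidden among the flips, and the information is of order $u_1^2$. The cost in mistakes per unit of information therefore changes from $u_0/u_1$ to $u_0/u_1^2$. We show that no coding or adaptation avoids this change.

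### A. Related Work

With perfect channels, Cover [2] showed that unbounded likelihood ratios allow almost sure learning with memory one. Drakopoulos, Ozdaglar, and Tsitsiklis [3] proved that bounded likelihood ratios rule it out for every strategy and every network. For myopic Bayesian agents who see the whole past, Smith and Sørensen [4] proved that unbounded signals lead to a correct herd. They also showed that convergence of beliefs survives noise.

For erasure and flipping, [1] proves that bounded memory prevents learning in probability and gives positive results for growing or full memory. It also gives conditions under which the myopic strategy cannot herd. These require the flipping probabilities to approach $1/2$ sufficiently fast [1, Theorems 9 and 11]. Zhao [5] recently characterized learning in probability by myopic agents with unbounded signals and independently garbled observations, extending Acemoglu *et al.* [6]. For a fixed erasure or flipping probability, that condition reduces to $m_k\to\infty$, so it does not distinguish the two failures.

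Rosenberg and Vieille [7] characterized when myopic agents make a finite expected number of mistakes with perfect channels. For polynomial tails, a planner who dictates strategies can always make this expectation finite; see Arieli *et al.* [8] and Brandl, Huang, and Jain [9, Section 3]. Peres *et al.* [10] found the optimal $1/k$ error rate, with its constant, in a noiseless model where some agents follow their binary signals.

We use several known ideas. The quadratic loss of information also underlies the square-root law of covert communication [11]. Our construction for limited memory adapts Cover's alternating tests [2], and the memory threshold is related to the Erdős–Rényi law for moving averages [12]. The constant in our logarithmic law is built from information per unit cost, as in Verdú [13] and Lai and Robbins [14].

### B. Contributions

We allow arbitrary randomized decision rules. Our impossibility results therefore cover the likelihood ratio strategies of [1]. Our positive results use designed rules, and they make no claim about myopic agents.

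1. For a fixed erasure or flipping probability, we characterize almost sure learning in terms of the signal law and the memory sequence (Theorems 2 and 4). Under flipping, the dividing line for signals moves from boundedness to membership in weak $L^2$. Gaussian signals, and all the tail densities analyzed in [1], lie on the impossible side (Theorem 3).
2. For full memory and failures common to all receivers, we give a series test for arbitrary time-varying channels (Theorem 1). For polynomial tails, it gives the exact speed at which erasure, flipping, or Gaussian channels may deteriorate (Corollaries 1 and 2).
3. In the same setting with a fixed flipping probability, we determine the optimal expected number of mistakes for every signal law, and exactly when it can be finite (Theorem 5).

## II. Preliminaries

Let $\mathbb P_j$ and $\mathbb E_j$ denote probability and expectation under $H_j$. The priors $\pi_j$ are positive, and $\mathbb E=\pi_0\mathbb E_0+\pi_1\mathbb E_1$. Logarithms are natural. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. The constant $C$ may change from line to line. We use the following assumptions and definitions.

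1. The signals are i.i.d. under $H_j$ with law $\mathbb P_j^X$. The two laws are distinct and mutually absolutely continuous, and $L=d\mathbb P_1^X/d\mathbb P_0^X$. We call $L$ *unbounded* if its essential supremum is $\infty$ and its essential infimum is $0$.

2. A *test* is a measurable function $\phi$ of the signal with values in $[0,1]$. It gives the probability of deciding 1. Put $u_j(\phi)=\mathbb E_j\phi(X)$, and let $e_0=u_0$ and $e_1=1-u_1$ be the error probabilities. Every test satisfies
$$e_0+e_1\ge\omega:=\mathbb E_0\min(1,L)>0.\tag{1}$$

3. Under *broadcast failures*, $d_k$ passes once through a binary-input channel $W_k$, and all successors see the same output $\hat d_k$. This is the model of [1] and our default. Under *link failures*, each receiver gets its own use of the channel. Channel noise is independent across uses and independent of the signals and the hypothesis.

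4. Node $k$ receives the outputs of nodes $k-m_k,\dots,k-1$, where $0\le m_k\le k-1$ is deterministic. *Full memory* means $m_k=k-1$. A *strategy* specifies each node's test $\phi_k$ as a measurable function of what it receives. Since nodes may ignore symbols, an impossibility result for full memory holds in every feedforward network.

5. Let $N_n$ be the number of wrong decisions among the first $n$ nodes, let $N=\lim_n N_n$, and let $\mathbb P_e^k$ be the error probability of node $k$. A strategy *learns in probability* if $\mathbb P_e^k\to0$. It *learns almost surely* if $\mathbb P_j(N<\infty)=1$ for $j=0,1$. The latter implies the former.

6. Our tail conditions are
$$(\mathrm T_0):\ \sup_{t>0}t^2\,\mathbb P_0(L>t)=\infty,\qquad(\mathrm T_1):\ \sup_{t>0}t^2\,\mathbb P_1(1/L>t)=\infty.$$
Thus $(\mathrm T_0)$ says that $L$ is not in weak $L^2(\mathbb P_0)$. The signals have *tail exponent* $p>1$ if both probabilities above are $\asymp t^{-p}$ as $t\to\infty$.

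Any finite collection of decisions and outputs has equivalent laws under the two hypotheses. Where the two hypotheses play symmetric roles, we give the argument for $j=0$.

**Lemma 1.** *The following are equivalent: (i) $(\mathrm T_0)$ fails; (ii) $u_1^2\le Cu_0$ for all tests, for some $C$; (iii) $(u_1-u_0)^2\le Cu_0$ for all tests, for some $C$.*

*Proof.* Every test satisfies
$$u_1=\int_0^\infty\mathbb E_0[\phi;L>t]\,dt\le\int_0^\infty\min\{u_0,\mathbb P_0(L>t)\}\,dt.\tag{2}$$
If $\mathbb P_0(L>t)\le K/t^2$, the right side is at most $2\sqrt{Ku_0}$. Conversely, the test $\mathbf 1\{L>t\}$ has $u_1\ge tu_0$, so (ii) gives $t^2u_0\le C$. Finally, $(u_1-u_0)^2\le u_1^2+u_0$ and $u_1^2\le2(u_1-u_0)^2+2u_0$. ∎

## III. General Criteria

### A. Full Memory

Let $W_k^u=(1-u)W_k(\cdot|0)+uW_k(\cdot|1)$. We measure the information in node $k$'s broadcast by
$$h_k(\phi)=1-\int\sqrt{dW_k^{u_0(\phi)}\,dW_k^{u_1(\phi)}}\in[0,1].$$
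For $j=0,1$, consider the condition
$$(\mathrm S_j):\qquad\sum_k\sup_\phi\,[\,s\,h_k(\phi)-e_j(\phi)\,]=\infty\quad\text{for every }s>0.$$
Each term lies in $[0,s]$, because the constant test $\phi\equiv j$ gives zero.

**Theorem 1.** *Consider broadcast failures with arbitrary channels $W_k$.*

*(a) If $(\mathrm S_j)$ fails, every strategy that learns in probability has $\mathbb P_j(N=\infty)=1$.*

*(b) If $(\mathrm S_0)$ and $(\mathrm S_1)$ hold, some full-memory strategy learns almost surely.*

*Proof.* (a) We use the theorem of Kabanov, Liptser, and Shiryaev [15, Ch. VII, §6]. Suppose two laws of a random sequence are equivalent on every finite horizon. They are then mutually singular if and only if $\sum_k(1-A_k)=\infty$ almost surely under the first law. Here $A_k$ is the Hellinger affinity of the two conditional laws of the $k$th term given the past.

Let $Q_j^k$ be the law of $(\hat d_1,\dots,\hat d_{k-1})$ under $H_j$. By (1),
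$$\mathbb P_0(d_k=1)+\mathbb P_1(d_k=0)\ge\omega\int\min(dQ_0^k,dQ_1^k).$$
Learning in probability therefore makes the two laws of the infinite broadcast sequence singular. Hence $\sum_kh_k(\phi_k)=\infty$ almost surely under $\mathbb P_j$.

If $(\mathrm S_j)$ fails at $s$, then $e_j(\phi_k)\ge s\,h_k(\phi_k)-v_k$ for a deterministic summable sequence $v_k$. So $\sum_ke_j(\phi_k)=\infty$ almost surely. Under $H_j$, the quantity $e_j(\phi_k)$ is the conditional probability that node $k$ errs, given everything before it. Lévy's conditional Borel–Cantelli lemma gives $N=\infty$ almost surely.

(b) Fix $j$, a starting node, and $\delta\in(0,1)$. Put $\ell=\log(1/\delta)$ and $s=\delta/(\ell+1)$. For each later node, choose a test attaining at least half the supremum in $(\mathrm S_j)$. These tests satisfy $e_j\le s\,h_k$ and $\sum h_k=\infty$.

Stop when $\sum h_k$ first reaches $\ell$. The resulting finite block has $\sum e_j\le s(\ell+1)=\delta$. Its outputs are independent under each hypothesis, with affinity $\prod(1-h_k)\le\delta$. The maximum-likelihood verdict based on these outputs therefore errs with probability at most $\delta$ under either hypothesis.

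Run such blocks consecutively. In block $i$, take $\delta=2^{-i}$ and let $j$ be the previous verdict, which all nodes can compute. For block 1, take $j=0$. Under either hypothesis, block $i+1$ contains a mistake with probability at most $2^{-i}+2^{-i-1}$. The Borel–Cantelli lemma finishes the proof. ∎

### B. Limited Memory

Now fix either an erasure probability $\epsilon\in(0,1)$, independent of the decision, or a flipping probability $q\in(0,1/2)$. Suppose $m$ nodes send the same bit. Let $\mu(m)$ be the probability that a majority vote of the received symbols, ignoring erasures, is wrong or tied. For erasure, $\mu(m)=\epsilon^m$. For flipping, Stirling's formula gives
$$\mu(m)\asymp\frac{\rho^m}{\sqrt{m+1}},\qquad\rho=2\sqrt{q(1-q)}.$$
The next two propositions hold for both channels, under both broadcast and link failures.

**Proposition 1.** *If $\sum_k\mu(m_k)=\infty$, then every strategy has $\mathbb P_j(N=\infty)=1$ for at least one $j$.*

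*Proof.* See Appendix A. ∎

A *$\delta$-alarm for $H_1$* consists of a set $A$ of signals, an integer $n$, and a rule for sounding an alarm from $n$ channel outputs, such that:

- $n\,\mathbb P_0^X(A)\le\delta$.
- If all $n$ inputs are 0, the alarm sounds with probability at most $\delta$.
- If the inputs are independent and each equals 1 with probability at least $\mathbb P_1^X(A)$, it sounds with probability at least $1-\delta$.

An alarm for $H_0$ is defined by exchanging 0 and 1.

**Proposition 2.** *Suppose that $\sum_k\mu(m_k)<\infty$ and that $\delta$-alarms exist for both hypotheses and every $\delta\in(0,1)$. Then some strategy learns almost surely.*

*Proof.* See Appendix B. ∎

## IV. Random Erasure

### A. Full Memory

**Corollary 1.** *Suppose broadcast $k$ is erased with probability $\epsilon_k$, independently of the decision. With full memory, almost sure learning is possible if and only if, for every $s>0$,*
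$$\sum_k\mathbb E_0\big(s(1-\epsilon_k)L-1\big)^+=\sum_k\mathbb E_1\big(s(1-\epsilon_k)/L-1\big)^+=\infty.$$
*For tail exponent $p$, this means $\sum_k(1-\epsilon_k)^p=\infty$.*

*Proof.* Here $h_k=(1-\epsilon_k)h$, where $h$ is the value for a perfect channel. We have
$$u_1/4-u_0/2\le\tfrac12(\sqrt{u_1}-\sqrt{u_0})^2\le h\le u_0+u_1.$$
For $\sigma\le1/2$, it follows that
$$2(\sigma u_1/8-u_0)\le\sigma h-u_0\le\tfrac12(2\sigma u_1-u_0).$$
Also $\sup_\phi(\sigma u_1-u_0)=\mathbb E_0(\sigma L-1)^+$. All the series increase with $s$, so only small $s$ matters, and the first series condition is equivalent to $(\mathrm S_0)$. Apply Theorem 1. For tail exponent $p$, we have $\mathbb E_0(\sigma L-1)^+\asymp\sigma^p$ for small $\sigma$. ∎

### B. Limited Memory

**Theorem 2.** *Fix an erasure probability $\epsilon\in(0,1)$. Under either broadcast or link failures, some strategy learns almost surely if and only if $L$ is unbounded and $\sum_k\epsilon^{m_k}<\infty$.*

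*Proof.* The memory condition is necessary by Proposition 1. Under broadcast failures, unboundedness is necessary by Corollary 1.

Under link failures, we use the argument of [3]. Suppose $L\le C$ and the strategy learns almost surely. Some decision sequence with finitely many ones then has positive $\mathbb P_0$-probability. Along it, the conditional probabilities of deciding 1 are summable under $H_0$. They are at most $C$ times larger under $H_1$. The same sequence therefore has positive $\mathbb P_1$-probability, a contradiction.

For sufficiency, take $A=\{L>t\}$, write $u_j=\mathbb P_j^X(A)$, and put
$$n=\left\lceil\frac{\log(1/\delta)}{(1-\epsilon)u_1}\right\rceil.$$
Sound the alarm if an unerased 1 is received. The last two alarm properties hold. Since $u_0\le u_1/t\le1/t$, we have $nu_0\le\delta$ for large $t$. Apply Proposition 2. ∎

## V. Random Flipping

### A. Full Memory

Our results for broadcast failures cover two families of channels:

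- **Flipping.** The flipping probabilities $q_k\le1/2$ are bounded away from 0. Put $\gamma_k=(1-2q_k)^2$.
- **Gaussian noise.** The output is $\hat d_k=\sqrt{\gamma_k}\,d_k+\mathcal N_k$, with $\mathcal N_k$ standard normal and $\gamma_k$ bounded.

In both cases, uniformly over nodes and tests,
$$h_k(\phi)\asymp\gamma_k(u_1-u_0)^2.\tag{3}$$
To see this, let $w_0,w_1$ be the output densities for inputs 0 and 1, and let $\tau$ be their total variation distance. Then
$$\tfrac12\tau^2(u_1-u_0)^2\le h_k\le\tfrac18(u_1-u_0)^2\int\frac{(w_1-w_0)^2}{\min(w_0,w_1)}.$$
For flipping, $\tau^2=\gamma_k$ and the integral is $2\gamma_k/q_k$. For Gaussian noise, $\tau^2\asymp\gamma_k$ and the integral is at most $2(e^{\gamma_k}-1)$.

**Theorem 3.** *Suppose $(\mathrm T_j)$ fails. Consider either broadcast failures from one of the two families above, or link failures with a fixed flipping probability $q\in(0,1/2)$. In any feedforward network, every strategy that learns in probability has $\mathbb P_j(N=\infty)=1$.*

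*Proof.* For broadcast failures, Lemma 1 and (3) give $h_k\le Ce_j$ for all nodes and tests. Every term in $(\mathrm S_j)$ is then zero for small $s$, and Theorem 1(a) applies.

Under link failures there is no common history, and a single dissent is seen through infinitely many independent noises. This case needs a different argument, given in Appendix C. ∎

**Remark 1.** For Gaussian signals with a common variance, $\mathbb E_0L^2$ and $\mathbb E_1L^{-2}$ are finite, so both tail conditions fail. The densities analyzed in [1] have $\mathbb P_0(L>t)\asymp t^{-(\beta+2)}$ with $\beta\ge0$, so they fail $(\mathrm T_0)$. For these signals, no strategy that learns can herd correctly under $H_0$, even if the flipping probability is a tiny constant. This includes the myopic strategy, which learns in probability by [1, Theorem 5].

We next allow the channels to become asymptotically uninformative.

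**Corollary 2.** *Consider full memory, broadcast failures from one of the two families, and signals with tail exponent $p$. Almost sure learning is possible if and only if*
$$p<2\quad\text{and}\quad\sum_k\gamma_k^{\,p/(2-p)}=\infty.$$

*Proof.* Theorem 3 covers $p\ge2$. For $p<2$, put $\Psi(\sigma)=\sup_\phi[\sigma(u_1-u_0)^2-u_0]$. By (3), condition $(\mathrm S_0)$ says that $\sum_k\Psi(s\gamma_k)=\infty$ for every $s>0$.

Inequality (2) gives $|u_1-u_0|\le Cu_0^{1-1/p}$, so $\Psi(\sigma)\le C\sigma^{p/(2-p)}$. The test $\mathbf 1\{L>t\}$ gives $\Psi(\sigma)\ge u_0[\sigma(t-1)^2u_0-1]$ with $u_0\asymp t^{-p}$. Taking $t$ to be a large constant times $\sigma^{-1/(2-p)}$ gives a matching lower bound for small $\sigma$. Apply Theorem 1. ∎

### B. Limited Memory

**Theorem 4.** *Fix a flipping probability $q\in(0,1/2)$, and put $\rho=2\sqrt{q(1-q)}$. Under either broadcast or link failures, some strategy learns almost surely if and only if*
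$$\sup_{t>0}t^2\,\mathbb P_0(L>t)=\sup_{t>0}t^2\,\mathbb P_1(1/L>t)=\infty\quad\text{and}\quad\sum_k\frac{\rho^{m_k}}{\sqrt{m_k+1}}<\infty.$$

*Proof.* Necessity follows from Theorem 3 and Proposition 1.

For sufficiency, take $A=\{L>t\}$, write $u_j=\mathbb P_j^X(A)$, and put
$$n=\left\lceil\frac{2\log(1/\delta)}{(1-2q)^2u_1^2}\right\rceil.$$
Sound the alarm if the fraction of received ones is at least $q+(1-2q)u_1/2$. Hoeffding's inequality gives the last two alarm properties. Since $u_1\ge tu_0$,
$$nu_0\le\frac1t+\frac{2\log(1/\delta)}{(1-2q)^2\,t^2u_0}.$$
By $(\mathrm T_0)$, this is at most $\delta$ for some large $t$. Condition $(\mathrm T_1)$ gives alarms for $H_0$ in the same way. Apply Proposition 2. ∎

**Remark 2.** The memory sequence need not be monotone. As an example, let
$$m_k=\left\lceil\frac{\log k+a\log\log k}{\log(1/\rho)}\right\rceil$$
for large $k$. The series converges exactly when $a>1/2$.

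### C. The Number of Mistakes

Fix $q\in(0,1/2)$ and consider broadcast failures. A test produces the output 1 with probability $r_j=q+(1-2q)u_j$ under $H_j$. Let $I_j(\phi)=D(r_j\|r_{1-j})$ be the Kullback–Leibler divergence between the two Bernoulli laws. For $x\ge0$, define
$$c_j(x)=\inf_{\phi:\,I_j(\phi)>0}\frac{e_j(\phi)+e^{-x}e_{1-j}(\phi)}{I_j(\phi)},\qquad\Gamma(t)=\sum_{j=0,1}\pi_j\int_0^tc_j(x)\,dx.$$
The quantity $c_j(x)$ is the cost in mistakes of one unit of information when the public log-odds in favor of $H_j$ equal $x$. It is finite and non-increasing in $x$, so $\Gamma$ is concave.

**Theorem 5.** *Consider broadcast failures with a fixed flipping probability $q\in(0,1/2)$. There is a constant $C$, depending only on $q$, the priors, and the signal laws, with the following properties for all $n\ge3$.*

*(a) Every strategy satisfies $\mathbb EN_n\ge\Gamma(\log n-\log\log n)-C$.*

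*(b) A single full-memory strategy satisfies $\mathbb EN_n\le\Gamma(\log n+2\log\log n)+C$.*

*Hence, with full memory, $\mathbb EN<\infty$ is achievable if and only if $\Gamma(\infty)<\infty$. Otherwise, the optimal value of $\mathbb EN_n$ is $(1+o(1))\Gamma(\log n)$.*

*Proof.* See Appendix D. ∎

**Corollary 3.** *In the setting of Theorem 5, suppose both tail conditions fail, and put $\kappa_j=\sup_{\phi:\,I_j>0}I_j/e_j$. Then $\kappa_0,\kappa_1<\infty$, and with full memory*
$$\inf_{\text{strategies}}\mathbb EN_n\sim\Big(\frac{\pi_0}{\kappa_0}+\frac{\pi_1}{\kappa_1}\Big)\log n.$$
*In particular, no strategy has $\mathbb P_e^k=o(1/k)$.*

*Proof.* As $x\to\infty$, $c_j(x)$ decreases to $1/\kappa_j$. Since $I_j\asymp(u_1-u_0)^2$, Lemma 1 shows that $\kappa_j<\infty$ exactly when $(\mathrm T_j)$ fails. ∎

**Remark 3.** With full memory, the two functions $c_j$ thus decide both questions. Finitely many mistakes are achievable exactly when both tend to zero. A finite expected number is achievable exactly when both are integrable.

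## VI. Concluding Remarks

For fixed failure probabilities, we have characterized the signal laws and memory sequences that allow almost sure learning. Erasure preserves the classical requirement of unbounded signals. Flipping replaces it with a much stronger one. When both tail conditions fail under broadcast flipping, the best full-memory strategy makes logarithmically many mistakes in expectation, and we have identified the constant.

Three questions remain. First, Theorem 3 holds in every feedforward network, but our constructions use windows of immediate predecessors, and we do not know which other networks suffice. Second, we have not determined the optimal expected number of mistakes under link failures or limited memory. Third, we do not know whether the positive results can be attained within the narrower class of [1], where the total likelihood ratio is compared with a deterministic threshold.

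## Appendix A: Proof of Proposition 1

Let $V_k=\{k-m_k,\dots,k-1\}$. Since $\mu$ decays exponentially, the series still diverges over the set $I=\{k:m_k\le k/2\}$.

Call a word of length $m_k$ *neutral* if it is entirely erased (for erasure) or has exactly $\lfloor m_k/2\rfloor$ ones (for flipping). If all nodes in $V_k$ send the same bit, the neutral words are equally likely and have total probability $\asymp\mu(m_k)$.

By (1), the test that node $k$ assigns to any word has $e_0\ge\omega/2$ or $e_1\ge\omega/2$. Hence there are $j$ and $I'\subset I$ with two properties. First, $\sum_{k\in I'}\mu(m_k)=\infty$. Second, for $k\in I'$, at least half of the neutral words receive a test with $e_j\ge\omega/2$.

Work under $H_j$. For $k\in I'$, define $E_k$ as the following event: had all nodes in $V_k$ sent $j$, the realized noise would have given node $k$ a neutral word, and node $k$ would have decided $1-j$. This event depends only on the noise in that window, on $X_k$, and on node $k$'s randomization. Moreover, $\mathbb P_j(E_k)\asymp\mu(m_k)$.

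The events are independent under link failures. Under broadcast failures, $E_k$ and $E_l$ are independent if the windows are disjoint. For overlapping windows with $k<l$, we claim that
$$\mathbb P_j(E_k\cap E_l)\le C\zeta^{\,l-k}\sqrt{\mu(m_k)\mu(m_l)}\tag{4}$$
for some $\zeta<1$.

Let $n_1,n_2,n_3$ be the sizes of $V_k\setminus V_l$, $V_k\cap V_l$, and $V_l\setminus V_k$. Overlap implies $n_3\ge l-k$. For erasure, the probability in (4) is at most $\epsilon^{n_1+n_2+n_3}$, which proves the claim with $\zeta=\sqrt\epsilon$.

For flipping, let $\xi_i=-1$ if broadcast $i$ is flipped and $\xi_i=1$ otherwise. Then $\xi_i=y$ with probability $\frac\rho2e^{\eta y}$, where $\eta>0$ and $\cosh\eta=1/\rho$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums of the $\xi_i$ over the three sets.

On $E_k\cap E_l$, both $|\Sigma_1+\Sigma_2|$ and $|\Sigma_2+\Sigma_3|$ are at most 1. Consequently $\Sigma_1+\Sigma_2+\Sigma_3\le1+(\Sigma_1+\Sigma_3)/2$. Changing measure to uniform signs, with expectation $\mathbb E_U$, gives
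$$\begin{aligned}\mathbb P_j(E_k\cap E_l)&\le e^\eta\rho^{\,n_1+n_2+n_3}\,\mathbb E_U\big[e^{\eta(\Sigma_1+\Sigma_3)/2};\,|\Sigma_1+\Sigma_2|\le1\big]\\&\le C\rho^{\,n_1+n_2+n_3}\,\frac{\cosh(\eta/2)^{\,n_1+n_3}}{\sqrt{n_2+1}}.\end{aligned}$$
After division by $\sqrt{\mu(m_k)\mu(m_l)}$, this is at most
$$C\sqrt{n_1+n_3+1}\,\big(\rho\cosh^2(\eta/2)\big)^{(n_1+n_3)/2}.$$
Since $\rho\cosh^2(\eta/2)=(1+\rho)/2<1$, claim (4) follows.

Let $T_n=\sum_{k\in I',\,k\le n}\mathbf 1_{E_k}$. Its mean tends to infinity. By (4) and $2\sqrt{ab}\le a+b$, its variance is at most a constant times its mean. Chebyshev's inequality and monotonicity show that infinitely many $E_k$ occur almost surely.

On $\{N<\infty\}$, all nodes in $V_k$ do send $j$ for every large $k\in I'$. For such $k$, the event $E_k$ is an actual mistake. Hence $\mathbb P_j(N<\infty)=0$. ∎

## Appendix B: Proof of Proposition 2

Since $\mu(m)>0$ for every $m$, the hypothesis implies $m_k\to\infty$. After an initial block of nodes that decide 0, divide the nodes into stages. Stage $i$ consists of $n_i$ *testers*, then $r_i$ *announcers*, then a block $R_i$ of *relays*. Its *target* is 1 if $i$ is odd and 0 if $i$ is even.

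Choose the parameters in this order:

1. Choose $r_i\ge1$ with $\sum_{m\ge r_i}\mu(m)\le2^{-i}$.
2. Take a $\delta_i$-alarm for the target hypothesis, where $\delta_i=2^{-i}/r_i$. Let $A_i$ be its set and $n_i$ its length.
3. Choose $s_i$ with $n_i\mu(s_i)\le2^{-i}$.
4. Start stage $i$ so late that the preceding block has at least $s_i$ nodes and $m_k\ge s_i+n_i+r_i$ from then on.

The nodes use the following rules, with ties broken arbitrarily.

- A tester takes a majority vote of the last $s_i$ symbols of the preceding block. It decides the target if the vote gives the target or its signal lies in $A_i$. Otherwise it decides the other value.
- An announcer applies the alarm rule to the testers' outputs. It decides the target exactly when the alarm sounds.
- A relay takes a majority vote of the symbols in its window that come from announcers or relays of its own stage.

Work under $H_1$; the other case is symmetric. Say that stage $i$ has a *fault* if any of the following occurs.

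(i) The noise in one of its majority votes would make a unanimous input wrong or tied. This has probability at most
$$n_i\mu(s_i)+\sum_{m\ge r_i}\mu(m)+\sum_{k\in R_i}\mu(m_k).$$

(ii) The index $i$ is odd and some announcer hears no alarm. Conditional on the decisions before the stage, the testers act independently under link failures. The same holds under broadcast failures after also conditioning on the earlier outputs. Each tester decides 1 with probability at least $\mathbb P_1^X(A_i)$. So this fault has probability at most $r_i\delta_i$, whatever happened earlier.

(iii) The index $i$ is even, and either some tester's signal lies in $A_i$, or the noise would sound some announcer's alarm if all testers sent 1. This has probability at most $\delta_i+r_i\delta_i$.

These probabilities are summable over $i$, so almost surely only finitely many stages have faults.

In a fault-free odd stage, all announcers decide 1, and by induction so do all relays. In any fault-free stage whose preceding block decided 1 unanimously, every node decides 1. Thus all decisions are eventually 1. ∎

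## Appendix C: Proof of Theorem 3 for Link Failures

We may assume full memory and $j=0$. Suppose $\mathbb P_0(N<\infty)>0$. We show that $\mathbb P_1(d_k=0)$ does not tend to zero.

When node $k$ receives the word $y$, let $f_k(y)$ and $g_k(y)$ be its probabilities of deciding 1 under $H_0$ and $H_1$. Lemma 1 gives $g_k^2\le Cf_k$.

Some decision sequence $d^*$ with finitely many ones has positive $\mathbb P_0$-probability. Let $R_k$ be the law of node $k$'s received word when its predecessors follow $d^*$, and write $R_k[\cdot]$ for expectation under this law. Positivity of the infinite product of conditional probabilities along $d^*$ gives $\sum_kR_k[f_k]<\infty$. Hence $\sum_kR_k[g_k^2]<\infty$.

Let $W$ be the flipping channel, and put $\lambda=\sum_yW(y|1)^2/W(y|0)\in(1,\infty)$. Choose $K$ beyond the last 1 of $d^*$ such that
$$\sum_{k>K}R_k[g_k^2]\le\tfrac14e^{1-\lambda}.\tag{5}$$
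Let $\mathbb Q$ be $\mathbb P_1$ conditioned on the first $K$ decisions agreeing with $d^*$. This event has positive probability. Below, $E$ denotes expectation under $\mathbb Q$, and all node indices exceed $K$.

For a set $B\subset\{K+1,\dots,k-1\}$, put
$$\Lambda_B(y)=\prod_{i\in B}\frac{W(y_i|1)}{W(y_i|0)}.$$
This is the density of node $k$'s word with respect to $R_k$ when $B$ is the set of nodes after $K$ that decided 1. Independence of the coordinates gives
$$R_k[\Lambda_B\Lambda_{B'}]=\lambda^{|B\cap B'|}.\tag{6}$$
Define
$$a_k=\mathbb Q(d_k=1\mid d_1,\dots,d_{k-1}),\qquad\tau=\inf\Big\{k:\sum_{K<i\le k}a_i^2>1\Big\},$$
$$D=\{i:K<i<\tau,\ d_i=1\},\qquad D_k=D\cap\{1,\dots,k-1\}.$$
The event $\{k<\tau\}$ is determined by $d_1,\dots,d_{k-1}$.

*Step 1: Two independent runs have few dissenters in common.* Let primes denote an independent copy. The process
$$\lambda^{|D_{n+1}\cap D'_{n+1}|}\exp\Big(-(\lambda-1)\sum_{K<i\le n,\ i<\tau\wedge\tau'}a_ia_i'\Big)$$
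is a supermartingale starting at 1, because $1+(\lambda-1)a_ia_i'\le e^{(\lambda-1)a_ia_i'}$. By the Cauchy–Schwarz inequality, the sum in the exponent is at most 1. Therefore
$$U:=E\big[\lambda^{|D\cap D'|}\,\big|\,D\big]\quad\text{satisfies}\quad EU\le e^{\lambda-1}.$$

*Step 2: The stopping time is often infinite.* Put
$$M_k(y)=E\Lambda_{D_k}(y)>0,\qquad V_k=R_k\big[\Lambda_{D_k}\,g_k^2/M_k\big].$$
Then $EV_k=R_k[g_k^2]$. For $k\le\tau$, the set $D_k$ contains every node between $K$ and $k$ that decided 1. Thus $a_k=R_k[\Lambda_{D_k}g_k]$. By Cauchy–Schwarz and (6),
$$a_k^2\le V_k\,R_k[\Lambda_{D_k}M_k]\le V_kU.$$
On $\{\tau<\infty\}$, summing up to $\tau$ gives $U\sum_kV_k>1$. By (5),
$$\mathbb Q(\tau<\infty)\le E\sqrt{U\textstyle\sum_kV_k}\le\sqrt{EU\cdot\textstyle\sum_kEV_k}\le\tfrac12.$$

On $\{\tau=\infty\}$, we have $a_k\to0$. Fatou's lemma gives $\liminf_k\mathbb Q(d_k=0)\ge1/2$. Hence $\mathbb P_1(d_k=0)$ does not tend to zero. ∎

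## Appendix D: Proof of Theorem 5

Let $x_k$ be the posterior log-odds in favor of $H_0$ given $\hat d_1,\dots,\hat d_k$. Its increments are at most $b=\log((1-q)/q)$ in absolute value. Under $H_0$, the process $e^{-x_k}$ is a martingale, and $x_k-x_{k-1}$ has conditional mean $I_0(\phi_k)\le b$.

A change of measure gives $\mathbb P_e^k=\pi_0J_k^0+\pi_1J_k^1$, where
$$J_k^0=\mathbb E_0\big[e_0(\phi_k)+e^{-x_{k-1}}e_1(\phi_k);\ x_{k-1}\ge0\big],$$
$$J_k^1=\mathbb E_1\big[e_1(\phi_k)+e^{x_{k-1}}e_0(\phi_k);\ x_{k-1}<0\big].$$
We estimate the terms $J_k^0$. The same arguments, applied to $-x_k$ under $H_1$, estimate $J_k^1$.

The following lemma bounds the information that any strategy can collect while the log-odds lie in a given range.

**Lemma 2.** *Put $\nu(B)=\sum_k\mathbb E_0[I_0(\phi_k);\,x_{k-1}\in B]$. For every strategy and every $z\ge0$,*
$$\nu([0,z])\le z+2b,\qquad\nu((-\infty,0])\le e^{b-x_0}.$$

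*Proof.* The functions
$$\psi(x)=\int_{-b}^{z+b}(1-e^{y-x})^+dy,\qquad\chi(x)=\int_{-\infty}^{b}(e^{y-x}-1)^+dy$$
are convex functions of $e^{-x}$. So $\psi(x_k)$ and $\chi(x_k)$ are submartingales under $H_0$.

On $[-b,z+b]$, we have $\psi(x)=x+b-1+e^{-b-x}$. On $(-\infty,b]$, we have $\chi(x)=x-b-1+e^{b-x}$. Their conditional increments therefore equal $I_0(\phi_k)$ when $x_{k-1}\in[0,z]$ and when $x_{k-1}\le0$, respectively. Sum the increments and use $0\le\psi\le z+2b$ and $0\le\chi(x)\le e^{b-x}$. ∎

Let $G_j(x)=\int_0^xc_j(y)\,dy$ for $x\ge0$, and $G_j(x)=c_j(0)x$ for $x<0$. Each $G_j$ is concave, non-decreasing, and Lipschitz.

*Proof of (a).* By concavity, the conditional increment of $G_0(x_k)$ under $H_0$ is at most $c_0(x_{k-1}^+)I_0(\phi_k)$. When $x_{k-1}\ge0$, this is at most the integrand of $J_k^0$, by the definition of $c_0$. Lemma 2 controls the remaining steps. Hence, for every $m$,
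$$\mathbb E_0G_0(x_m)\le C+\sum_{k\le m}J_k^0.\tag{7}$$

Put $t=\log n-\log\log n$. We may assume $\mathbb EN_n\le\Gamma(\log n)\le C\log n$, since otherwise (a) holds. Then some $m<n$ has $\mathbb P_e^{m+1}\le Ce^{-t}$. By (1),
$$\mathbb P_e^{m+1}\ge\pi_0\,\omega\,\mathbb E_0\min(1,e^{-x_m}).$$
Thus $\mathbb P_0(x_m\le y)\le Ce^{y-t}$ for $y\ge0$. For $y<0$, Markov's inequality gives $\mathbb P_0(x_m\le y)\le e^{y-x_0}$. Integrating over $y\le t$ shows that $\mathbb E_0(t-x_m)^+\le C$.

It follows that $\mathbb E_0G_0(x_m)\ge G_0(t)-C$. By (7), $\sum_{k\le n}J_k^0\ge G_0(t)-C$. Likewise $\sum_{k\le n}J_k^1\ge G_1(t)-C$. Weighting by the priors proves (a).

*Proof of (b).* Put $z_k=\log(k+2)+2\log\log(k+2)$. Let $j=0$ if $x_{k-1}\ge0$, and $j=1$ otherwise. Node $k$ acts as follows:

- If $|x_{k-1}|\ge z_k$, it decides $j$.
- Otherwise, it uses a test whose ratio is within $2^{-k}$ of the infimum defining $c_j(|x_{k-1}|)$.

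Since $z_k$ is increasing,
$$\sum_{k\le n}J_k^0\le\sum_ke^{-z_k}+b\sum_k2^{-k}+\int_{[0,z_n]}c_0\,d\nu.$$
The first two sums are finite. The superlevel sets of $c_0$ are intervals starting at 0. Lemma 2 and the layer-cake formula therefore bound the integral by $G_0(z_n)+2b\,c_0(0)$.

Adding the corresponding bound for $j=1$ gives $\mathbb EN_n\le\Gamma(z_n)+C$. This proves (b), because $\Gamma$ is Lipschitz. The last assertions of the theorem follow because $\Gamma$ is concave and $\Gamma(0)=0$. ∎
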